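# Biobjective Max Cut is NP-hard to approximate within the Goemans–Williamson ratio on one objective and any constant on the other

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ratios within which the Pareto set of Biobjective MAX CUT can be approximated in polynomial time. Each objective alone has approximation threshold $\alpha=0.87856\ldots$, and a ratio of about $0.8780$ is achievable on both together. We prove that the remaining gap on one objective cannot be closed without losing every constant guarantee on the other. For every $\rho>0$ there is an $\varepsilon>0$ such that computing an $(\alpha-\varepsilon,\rho)$-approximate Pareto set is NP-hard, whatever its number of solutions. Conversely, for every fixed $\varepsilon>0$, an $(\alpha-\varepsilon,\varepsilon/100)$-approximate Pareto set with $O(1/\varepsilon)$ solutions is computable in polynomial time. It also follows that simultaneous MAX CUT is strictly harder than MAX CUT already on two graphs. The reduction starts from Unique Games, whose NP-hardness was established in a 2026 preprint. It rests on a rigidity theorem for hyperplane rounding and gives no explicit value of $\varepsilon$.

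## 1 Introduction

When solutions are evaluated on several objectives, one looks for a set of solutions that represents all efficient trade-offs. Approximate Pareto sets of polynomial size exist under weak assumptions [19]. Bazgan, Gourvès and Monnot [4] showed that far smaller sets exist for several biobjective maximization problems. For Biobjective MAX CUT, $O(1/\varepsilon)$ cuts always suffice for ratio $1-\varepsilon$, and a single cut of ratio $0.439$ can be found in polynomial time (see also [1]). They asked what can be obtained in polynomial time when more solutions are allowed.

The natural target is the single-objective threshold. For MAX CUT this is the constant $\alpha=0.87856\ldots$ of Goemans and Williamson [11], which is optimal by [13, 17] and the recent proof [18] of the Unique Games Conjecture [12]. A decision maker might also ask for much less: the ratio $\alpha$ on the main objective, and some positive constant on a secondary one.

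In this paper we show that even this weaker request cannot be met unless P = NP. For every $\rho>0$ there is an $\varepsilon>0$ such that no polynomial time algorithm guarantees $\alpha-\varepsilon$ on the first objective and $\rho$ on the second, however many solutions it returns. In the hard instances the second objective only measures the balance of the cut. We also show that the order of these quantifiers cannot be reversed, since the ratios $\alpha-\varepsilon$ and $\varepsilon/100$ are achievable with $O(1/\varepsilon)$ solutions. Thus the best second ratio is positive for every $\varepsilon>0$ and tends to zero with $\varepsilon$. All our hardness statements use [18]. Without that preprint, they hold under the Unique Games Conjecture.

The proof has two parts. The first concerns rounding schemes that know the bias of each vertex, that is, its expected sign in a fractional solution. We prove that hyperplane rounding is the only such scheme that attains $\alpha$. By duality, this yields gadgets that reward or penalize prescribed statistics of a cut. These gadgets are not sufficient, because different parts of an instance may use independent hyperplanes, and such a mixture is fairly balanced. The second part forces all parts to use nearly the same hyperplane parameter, and then forces this parameter into the far tail of its distribution.

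There are several earlier results on cutting many graphs at once. For any fixed number of objectives, Bhangale, Kopparty and Sachdeva [7] approximate every feasible vector of target values within $1/2-\varepsilon$, and Bhangale et al. [6] improve this to $0.8780$. The fall of the second ratio to zero therefore takes place while the first ratio moves by less than $0.0006$. Bhangale and Khot [5] give a Unique Games hardness of $\alpha-10^{-5}$ for the minimum of three cut functions and leave the case of two open. We settle that case, independently of their proof.

The closest work on rounding is the following. Mossel and Neeman [16] prove that nearly optimal oblivious roundings of the whole sphere are close to hyperplane roundings. We have to control vectors of nonzero bias, which have vanishing measure on a high-dimensional sphere, and we may use only configurations realizable by Boolean variables. Our use of biases and thresholds follows Austrin [2]. In the same framework, Brakensiek, Huang, Potechin and Zwick [9] construct an integrality gap below $\alpha$ for MAX BISECTION, as evidence against a conjecture of [3]. Our reduction gives hardness below $\alpha$ for that problem even when the algorithm may return any cut whose sides contain a fixed positive fraction of the vertices.

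Section 2 contains the definitions and the results that we quote. Section 3 gives the algorithm. Section 4 characterizes optimal rounding schemes, and Section 5 derives the hardness results. We close with some open questions.

## 2 Preliminaries on biobjective approximation and Max Cut

An instance of Biobjective MAX CUT is a graph with two nonnegative edge weightings $w_1,w_2$. A cut is a vertex set $S$, and $w_i(S)$ is the weight of the edges with exactly one end in $S$. A set of cuts is a *$(\rho_1,\rho_2)$-approximate Pareto set* if, for every cut $S^*$, it contains a cut $S$ with $w_i(S)\ge\rho_iw_i(S^*)$ for $i=1,2$.

Let $\theta$ be the solution of $\tan(\theta/2)=\theta$ in $(\pi/2,\pi)$, and put
$$r=-\cos\theta,\qquad \sigma=\sin\theta,\qquad c=\frac{1+r}{2}\approx0.8446,\qquad s=\frac{\theta}{\pi}\approx0.7420 .$$
Then $\alpha=s/c$ and $\frac2\pi\arcsin r=2s-1$. We need two facts about $\theta$. First, $\tan(3\pi/8)=1+\sqrt2>3\pi/4$, so $\theta<3\pi/4$ and $r<1/\sqrt2<\sigma$. Second, $\theta/\pi$ is irrational, since otherwise $\tan(\theta/2)$ would be algebraic and $\theta$ transcendental.

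Throughout, $N,N_1,N_2$ are independent standard normal variables and $\Phi$ is their distribution function. The letter $C$ denotes positive absolute constants, which may change from line to line.

A *bias* is a number in $(-1,1)$. A pair of biases $(b,b')$ is *admissible* if
$$|b+b'|<1-r,\qquad |b-b'|<1+r,\qquad bb'>-r .$$
The admissible pairs form an open set. It contains $[-0.1,0.1]^2$ and all pairs $(b,-rb)$. For an admissible pair,
$$P_{b,b'}(x,x')=\tfrac14(1+bx+b'x'-rxx')$$
is a distribution of full support on $\{-1,1\}^2$. Its means are $b$ and $b'$, and it satisfies $\Pr[x\ne x']=c$.

The *Gaussian pair* of $(b,b')$ is the centered normal vector $(z,z')$ with the same covariance matrix as $P_{b,b'}$. Its variances are $1-b^2$ and $1-b'^2$, and its covariance is $-r-bb'<0$. For $m,m'\in[-1,1]$, choose $t,t'\in[-\infty,\infty]$ so that $\operatorname{sgn}(z+t)$ and $\operatorname{sgn}(z'+t')$ have means $m$ and $m'$. We write $\Gamma_{b,b'}(m,m')$ for the probability that these two signs differ. This function is continuous in all four variables.

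We use three known results. In the first, $T_t$ is the Gaussian noise operator, which multiplies the Hermite component of degree $n$ by $t^n$.

**Fact 1** (Borell [8]; equality case by Mossel and Neeman [16]) *Let $0<t<1$, and let $f:\mathbb R^2\to[-1,1]$ have Gaussian mean zero. Then $\langle f,T_tf\rangle\le\frac2\pi\arcsin t$. Equality holds exactly when $f$ is almost everywhere the sign of a nonzero linear form.*

The usual statement concerns $\pm1$-valued functions. The version above follows because the quadratic form is weakly continuous and strictly convex. Its maximizers therefore exist and are extreme points of the feasible set, hence $\pm1$-valued.

For a function on $\{-1,1\}^L$ with a product measure, the *degree-$D$ influence* of coordinate $i$ is the sum of the squared Fourier coefficients of the sets of size at most $D$ that contain $i$.

**Fact 2** (Mossel [15]; see also [2]) *For every admissible $(b,b')$ and every $\varepsilon>0$ there are $D\geq 1$ and $\iota\in(0,1)$ with the following property. Let $(x,x')\sim P_{b,b'}^{\otimes L}$, and let $g,g':\{-1,1\}^L\to[-1,1]$ have all degree-$D$ influences at most $\iota$ under the respective marginals. Then*
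$$\mathbb E\,\tfrac12\bigl(1-g(x)g'(x')\bigr)\le\Gamma_{b,b'}(\mathbb Eg,\mathbb Eg')+\varepsilon .$$

A *unique game* is a simple bipartite graph $(U,V,E)$ with a permutation $\psi_{uv}$ of $\{1,\dots,L\}$ on each edge. A labeling satisfies $uv$ if $\psi_{uv}$ maps the label of $v$ to that of $u$. The value of the game is the largest fraction of edges satisfied by a labeling.

**Fact 3** (Unique Games Theorem [18]) *For every $\eta\in(0,1/2)$ there is an $L$ for which it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.*

## 3 Approximation with a given number of solutions near the Goemans–Williamson ratio

We begin with the positive result. The algorithm combines the single solution of [1, 4] with an enumeration of heavy vertices, an idea also used in [7].

**Theorem 1** *For every fixed $\varepsilon\in(0,\alpha)$, Biobjective* MAX CUT *admits a polynomial time $(\alpha-\varepsilon,\varepsilon/100)$-approximate Pareto set with at most $\lceil16/\varepsilon\rceil+1$ solutions.*

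**Proof:** Let $W$ be the total $w_1$-weight and let $\kappa=\varepsilon/16$. By [1, 4] we can compute a cut $S_0$ within $0.439$ of the optimum on both objectives. The first optimum is at least $W/2$, so $w_1(S_0)\ge W/5$. Hence $S_0$ serves every cut $S^*$ with $w_1(S^*)\le W/5$. Consider a cut $S^*$ with $w_1(S^*)>W/5$.

Let $H$ be the set of vertices of $w_1$-degree greater than $\kappa W$, so that $|H|\le2/\kappa$. Split the other vertices greedily into at most $3/\kappa$ groups, each of total $w_1$-degree at most $2\kappa W$.

For each assignment of sides to $H$, run the derandomized Goemans–Williamson algorithm [11, 14] on $w_1$, with the vectors of $H$ fixed to $\pm v_0$ according to the assignment. This gives an extension within $\alpha-\kappa$ of the best extension. From it, form one candidate per group by reassigning the vertices of that group greedily, so as to cut at least half of the $w_2$-weight of the edges meeting the group.

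Take the assignment that agrees with $S^*$. Its candidates cut the same edges inside $H$ as $S^*$, and every other edge meets a group. So one candidate $S$ satisfies
$$w_2(S)\ge\frac{\kappa}{6}\,w_2(S^*),\qquad w_1(S)\ge(\alpha-\kappa)w_1(S^*)-2\kappa W .$$

Divide $[0,W]$ into $\lceil1/\kappa\rceil$ equal intervals. For each interval, keep a candidate of largest $w_2$ among those whose $w_1$ lies in it. This loses at most another $\kappa W$ on the first objective. Since $W<5w_1(S^*)$, the first ratio is at least $\alpha-16\kappa$. We return $S_0$ and the candidates that were kept. $\square$

## 4 A necessary and sufficient condition for optimal rounding

Fix a finite set $A$ of biases, and let $\tau$ be Lebesgue measure on $(-1,1)$ plus counting measure on $A$. For a measurable $f:(-1,1)\times\mathbb R\to[-1,1]$ and an admissible pair with Gaussian pair $(z,z')$, put
$$\operatorname{cut}_f(b,b')=\mathbb E_{z,z'}\,\tfrac12\bigl(1-f(b,z)f(b',z')\bigr).$$
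A *rounding scheme* is a jointly measurable random function $f$ of this kind. We consider the schemes that reach the ratio $\alpha=s/c$ on admissible pairs.

**Property 1** *For $\tau\otimes\tau$-almost every admissible pair, $\mathbb E\operatorname{cut}_f(b,b')\ge s$.*

**Theorem 2** *A rounding scheme satisfies Property 1 if and only if there are a random sign $\xi$ and a random real $\lambda$, with $|\lambda|$ distributed as $|N|$, such that almost surely*
$$f(b,z)=\operatorname{sgn}(\lambda b+\xi z)\quad\text{for $\tau$-almost every $b$ and almost every $z$.}$$

The condition is sufficient because, up to a common sign, $(\lambda b+\xi z,\lambda b'+\xi z')$ is a standard normal pair of correlation $\cos\theta$.

For necessity, we measure the distance from $f$ to the sign of a linear form on the biases $|b|<R$. We show that this distance vanishes faster than every power of $R$, and that it grows by at most a constant factor from one scale to the next. It must then be zero. This pattern is borrowed from the theory of unique continuation [10].

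### 4.1 Cuts on circles

Extend $f$ by zero to $\mathbb R^2$. Write a point of $\mathbb R^4$ as $(X,\dot X)$ with $X=(b,z)$ and $\dot X=(\dot b,\dot z)$, and put
$$X_\varphi=(b_\varphi,z_\varphi)=X\cos\varphi+\dot X\sin\varphi .$$
A finite measure $\mu$ on $\mathbb R^4$ is *circular* if it has a density and is invariant under all maps $(X,\dot X)\mapsto(X_\varphi,X_{\varphi+\pi/2})$. The *deficit* of $f$ is
$$\Delta_\mu(f)=\int\Bigl(s-\tfrac12\bigl(1-f(X)f(X_\theta)\bigr)\Bigr)\,d\mu .$$
For a nonzero linear form $y$ on $\mathbb R^2$, set $h=\operatorname{sgn}y$, $d=(1-fh)/2\in[0,1]$ and $k=hd$. Then $f=h-2k$ almost everywhere. The *loss* of $f$ with respect to $y$ is
$$\Lambda_\mu(f,y)=\int d(X)\,\mathbf 1\bigl[\sigma|y(\dot X)|<r|y(X)|\bigr]\,d\mu .$$

**Lemma 1** *For every circular $\mu$ and all $f$ and $y$,*
$$\Delta_\mu(f)=2\Lambda_\mu(f,y)+2\int k(X)k(X_\theta)\,d\mu .\tag{1}$$

**Proof:** For almost every $(X,\dot X)$, the function $\varphi\mapsto y(X_\varphi)$ is a nonzero sinusoid. Its signs at $\varphi$ and $\varphi+\theta$ differ for a fraction $s$ of the angles, so $\Delta_\mu(h)=0$. Expanding $f=h-2k$ and using invariance gives
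$$\Delta_\mu(f)=-\int k(X)\bigl(h(X_\theta)+h(X_{-\theta})\bigr)\,d\mu+2\int k(X)k(X_\theta)\,d\mu .$$
We have $y(X_{\pm\theta})=-ry(X)\pm\sigma y(\dot X)$. Hence, outside a null set, $h(X_\theta)+h(X_{-\theta})$ equals $-2h(X)$ if $\sigma|y(\dot X)|<r|y(X)|$, and $0$ otherwise. $\square$

The next lemma is a linear stability estimate for Fact 1. It is here that we need $r<1/\sqrt2$.

**Lemma 2** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^4$. For every measurable $f:\mathbb R^2\to[-1,1]$ there is a $y$ such that*
$$\Lambda_\gamma(f,y)\le C\Delta_\gamma(f)\qquad\text{and}\qquad\int d(X)d(X_\theta)\,d\gamma\le C\Lambda_\gamma(f,y).$$

**Proof:** Choose $y$ of norm one so that the Hermite component of $f$ of degree one is $uy$ with $u\ge0$. Abbreviate the deficit and the loss to $\Delta$ and $\Lambda$. For $0<t<1$ put
$$Q_t(X)=\Pr\nolimits_N\bigl[\sqrt{1-t^2}\,|N|<t|y(X)|\bigr].$$
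Then $T_th=hQ_t$ and $\Lambda=\mathbb E[dQ_r]$. Moreover $\min(1,|y|)/C\le Q_r\le|y|$.

For the second inequality, bound $d(X)d(X_\theta)$ by the value of $d$ at the endpoint where $|y|$ is larger. Given $X$, the event $|y(X_{\pm\theta})|\le|y(X)|$ has probability at most $C\min(1,|y(X)|)\le CQ_r(X)$. The inequality follows.

For the first, let $W_n$ be the squared norm of the degree-$n$ component of $k$. By (1),
$$\Delta/2=\Lambda+\sum_n(-r)^nW_n\ge\Lambda-\sum_{n\text{ odd}}r^nW_n .$$
Apply Fact 1 to the odd part of $f=h-2k$, at the larger correlation $t=1/\sqrt2$. After expansion, it reads
$$\sum_{n\text{ odd}}t^nW_n\le\langle k,T_th\rangle=\mathbb E[dQ_t].$$
The function $x\mapsto\Pr[|N|<x]$ is concave on $[0,\infty)$ and $r/\sigma<1$, so $Q_t\le(\sigma/r)Q_r$. Hence
$$\sum_{n\ge3\text{ odd}}r^nW_n\le\frac{r^2}{t^2}\cdot\frac{\sigma}{r}\,\Lambda=2r\sigma\Lambda .$$

The component of $k$ of degree one is a multiple of $y$. Two applications of the Cauchy–Schwarz inequality therefore give
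$$W_1=\bigl(\mathbb E[d|y|]\bigr)^2\le\Lambda\,\mathbb E[dy^2/Q_r]\le\Lambda^{3/2}\bigl(\mathbb E[y^4/Q_r^4]\bigr)^{1/2}\le C\Lambda^{3/2}.$$
Thus $\Delta/2\ge(1-2r\sigma)\Lambda-C\Lambda^{3/2}$. Since $1-2r\sigma=(\sigma-r)^2>0$, the claim holds whenever $\Lambda$ is below some absolute constant.

As $\Lambda\le1$, it remains to prove that $\Delta\ge0$ and that $\Delta\to0$ forces $\Lambda\to0$. If $f_o$ and $f_e$ are the odd and even parts of $f$, then
$$2\Delta=\bigl(2s-1-\langle f_o,T_rf_o\rangle\bigr)+\langle f_e,T_rf_e\rangle ,$$
and both terms are nonnegative. Take a sequence with $\Delta\to0$. Since $T_r$ is compact, every weak limit point has deficit zero. By Fact 1, its odd part is the sign of a linear form. Therefore $u\to\sqrt{2/\pi}$ along the sequence, and
$$\Lambda\le\mathbb E[d|y|]=\tfrac12\bigl(\sqrt{2/\pi}-u\bigr)\to0 .\qquad\square$$

### 4.2 Small biases

Write $B=(b,\dot b)$ and $Z=(z,\dot z)$. Take a finite rotation-invariant measure with a density on the disk $|B|\le0.1$. Its *lift* is obtained by drawing $Z$, given $B$, from the centered normal law with covariance $I-BB^{\mathsf T}$.

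A lift is circular. Given $B$, the vector $(z,z_\theta)$ is exactly the Gaussian pair of the admissible pair $(b,b_\theta)$. Since $(b,b_\theta)$ has a density, Property 1 implies
$$\mathbb E\,\Delta_\mu(f)\le0\quad\text{for every lift }\mu .\tag{2}$$

For $0<R\le0.1$, let $\nu_R$ be the lift of the uniform distribution on $|B|\le R$, and put
$$\ell(R)=\mathbb E\min_y\Lambda_{\nu_R}(f,y).$$
The minimum exists because the loss depends only on the direction of $y$, and does so continuously.

**Lemma 3** *Under Property 1, $\ell(R)\le C\exp\bigl(-1/(2\sqrt R)\bigr)$ for all sufficiently small $R$.*

**Proof:** Let $\gamma_R$ be the law under which $(B/R,Z)$ is standard normal. Lemma 2 applies to $\gamma_R$ after rescaling the variable $b$. Let $y$ be the form that it provides.

Put $J=R^{-1/4}$, and let $\mu$ be the lift of the $B$-marginal of $\gamma_R$ restricted to $|B|\le RJ$. On this disk,
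$$\frac{d\mu}{d\gamma_R}=(1-|B|^2)^{-1/2}\exp\Bigl(-\frac{\langle B,Z\rangle^2}{2(1-|B|^2)}\Bigr).\tag{3}$$
On the set $\{|B|\le RJ,\ |Z|\le J\}$, this density is $1+O(R^2J^4)=1+O(R)$. The complement of that set has mass at most $2e^{-J^2/2}$ under each measure.

The right side of (1) is the integral of a function that does not depend on the measure and is bounded by $4$ in absolute value. By Lemma 2, its absolute value has $\gamma_R$-integral at most $C\Lambda_{\gamma_R}(f,y)$. Consequently,
$$\Delta_\mu(f)\ge\Delta_{\gamma_R}(f)-CR\,\Lambda_{\gamma_R}(f,y)-Ce^{-J^2/2}.$$
For small $R$, Lemma 2 now gives $\Lambda_{\gamma_R}(f,y)\le C\bigl(\Delta_\mu(f)+Ce^{-J^2/2}\bigr)$. Also $\nu_R\le C\mu\le C\gamma_R$ by (3). We conclude by taking expectations and using (2). $\square$

**Lemma 4** *Under Property 1, $\ell(R)\le C\,\ell(0.95R)$ for all $R\le0.1$.*

**Proof:** Fix $f$ and $y=a_1b+a_2z$. All constants below are independent of $f$, $y$ and $R$.

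We first describe the law of $y(\dot X)$ under $\nu_R$, given $X$. The variable $\dot b$ is uniform on $[-e_R,e_R]$, where $e_R=\sqrt{R^2-b^2}$. Given also $\dot b$, the variable $\dot z$ is normal with mean $-bz\dot b/(1-b^2)$ and variance $v=1-\dot b^2/(1-b^2)\in[1/2,1]$. Thus
$$y(\dot X)=a_3\dot b+a_2\sqrt v\,N,\qquad a_3=a_1-\frac{a_2bz}{1-b^2}.$$
Put $M_R=|a_3|e_R+|a_2|>0$. Then $\mathbb E\bigl[\,|y(\dot X)|\bigm|X\bigr]\le M_R$.

Comparing normal densities gives two further bounds on this conditional law.

- It is at most $\sqrt2$ times the law of $a_3\dot b+a_2N$. So its density is at most $C/M_R$.
- It is at least $1/\sqrt2$ times the law of $a_3\dot b+a_2N/\sqrt2$. The latter is symmetric and log-concave, and gives mass at least $1/2$ to $[-2M_R,2M_R]$. So $\Pr[|y(\dot X)|<x\mid X]\ge\min(1,x/M_R)/C$ for all $x>0$.

Write $u_R=|y(X)|/M_R$. For every $\kappa>0$ we obtain
$$\Pr\bigl[\sigma|y(\dot X)|<r|y(X)|\bigm|X\bigr]\ge\min(1,u_R)/C,\tag{4}$$
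$$\Pr\bigl[|y(X_{\pm\theta})|\le\kappa|y(X)|\bigm|X\bigr]\le\min(1,C\kappa u_R).\tag{5}$$
If $\kappa\le r/2$, the event in (5) requires $\sigma|y(\dot X)|\ge r|y(X)|/2$. By Markov's inequality its probability is then also at most $C/u_R$. Combining the two bounds, it is at most $C\sqrt\kappa\min(1,u_R)$.

Call a point *inner* if its bias is at most $0.93R$ in absolute value. The vector $B$ makes an angle of at least $(\pi-\theta)/2>\pi/8$ with one of the lines of directions $0$ and $\theta$. Since $\cos(\pi/8)<0.93$, one of $X$ and $X_\theta$ is inner. Call it $X'$ and call the other one $X''$. Then
$$d(X')d(X'')\le d(X'')\,\mathbf 1\bigl[|y(X')|\le\kappa|y(X'')|\bigr]+d(X')\,\mathbf 1\bigl[|y(X'')|\le|y(X')|/\kappa\bigr].$$
Integrate, using invariance, (4), and (5) with the parameters $\kappa\le r/2$ and $1/\kappa$. This gives
$$\int d(X)d(X_\theta)\,d\nu_R\le C\sqrt\kappa\,\Lambda_{\nu_R}(f,y)+\frac C\kappa\int_{X\text{ inner}}d(X)\min(1,u_R)\,d\nu_R .$$

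Let $R'=0.95R$. At inner points we have $e_{R'}\ge0.19R$, so the $X$-marginal of $\nu_R$ is at most $C$ times that of $\nu_{R'}$. Also $u_R\le u_{R'}$ at these points. By (4) for $R'$, the last integral is at most $C\Lambda_{\nu_{R'}}(f,y)$.

Fix $\kappa$ so that the coefficient $C\sqrt\kappa$ is at most $1/2$. Then (1) yields
$$\Lambda_{\nu_R}(f,y)\le\Delta_{\nu_R}(f)+C\Lambda_{\nu_{R'}}(f,y).$$
Choose $y$ to minimize the last term, take expectations, and use (2). $\square$

### 4.3 All biases

**Proof of Theorem 2:** Assume Property 1. By Lemma 4, $\ell(0.1)\le C^n\ell(0.1\cdot0.95^n)$, and this tends to zero by Lemma 3. So $\ell(0.1)=0$. By (4), there is a random unit vector $(a_1,a_2)$ such that almost surely $f=\operatorname{sgn}(a_1b+a_2z)$ almost everywhere on $|b|<0.1$.

*The law of the linear form.* For fixed $B$, consider the probability, over $(a_1,a_2)$ and $Z$, that this form separates $X$ from $X_\theta$. By Property 1 it is at least $s$ for almost every $B$ with $|B|<0.1$. Its average over each circle $|B|=R$ is exactly $s$. So it equals $s$ almost everywhere on some circle of radius $R\in(0,0.1)$.

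Take $B=(R,0)$. The value of the form at $X_\varphi$ is
$$\bigl(a_1R+a_2\sqrt{1-R^2}\,N_1\bigr)\cos\varphi+a_2N_2\sin\varphi .$$
Let $\omega\in\mathbb R/\pi\mathbb Z$ be its zero. By rotation, $\Pr[\omega\in(\varphi,\varphi+\theta)]=\theta/\pi$ for almost every $\varphi$. Taking Fourier coefficients gives $\sin(n\theta)\,\mathbb Ee^{2in\omega}=0$ for every integer $n\ne0$. Since $\theta/\pi$ is irrational, $\omega$ is uniform.

In particular $\omega$ has no atom, so $a_2\ne0$ almost surely. Put $\lambda=a_1/|a_2|$ and $\xi=\operatorname{sgn}a_2$. Uniformity of $\omega$ shows that
$$\frac{|\lambda R+\sqrt{1-R^2}\,N_1|}{|N_2|}\quad\text{has the law of}\quad\frac{|N_1|}{|N_2|}.$$
The characteristic function of $\log|N_2|$ is $2^{it/2}/\sqrt\pi$ times Euler's gamma function at $(1+it)/2$, and it never vanishes. We can therefore cancel the denominators, so the two numerators have the same law. It follows that
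$$\mathbb E\cos(tR\lambda)\cdot e^{-t^2(1-R^2)/2}=e^{-t^2/2}\quad\text{for all }t.$$
Hence $|\lambda|$ is distributed as $|N|$.

*Propagation.* Put $y=\lambda b+\xi z$ and $h=\operatorname{sgn}y$. Suppose that almost surely $f=h$ almost everywhere on $|b|<\beta$. For $\tau$-almost every bias $b$ with $r|b|<\beta$, Property 1 gives
$$\mathbb E\bigl[f(b,z)\operatorname{sgn}(\lambda b'+\xi z')\bigr]\le1-2s$$
for almost every $b'$ near $-rb$. The left side is continuous in $b'$, so the inequality also holds at $b'=-rb$.

For that pair, $z'=-rz+\sigma N$, and thus $\lambda b'+\xi z'=-ry+\xi\sigma N$. With $Q=\Pr_N[\sigma|N|<r|y|]$, the inequality becomes $\mathbb E[fhQ]\ge2s-1$. But $|y|$ is distributed as $|N|$, so $\mathbb EQ=2s-1$. Since $Q>0$ almost surely and $fh\le1$, we get $f(b,z)=h(b,z)$ almost surely.

Each step replaces $\beta$ by $\min(1,\beta/r)$ and covers the points of $A$ in the new range. Finitely many steps complete the proof. $\square$

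We use Theorem 2 in a finite, dual form. Let
$$H_\lambda(b)=2\Phi\bigl(\lambda b/\sqrt{1-b^2}\bigr)-1,$$
which is the mean of $\operatorname{sgn}(\lambda b\pm z)$ when $z$ is centered normal with variance $1-b^2$.

**Corollary 1** *Let $F:[-1,1]^A\to\mathbb R$ be continuous, with $F(-m)=F(m)$ and $\mathbb E\,F(H_N|_A)>0$. Then there are a finite set of biases $T\supseteq A$ and weights $q(b,b')\ge0$ on the admissible pairs of $T^2$ such that*
$$\sum_{b,b'}q(b,b')\Bigl(\Gamma_{b,b'}\bigl(m(b),m(b')\bigr)-s\Bigr)\le F(m|_A)\quad\text{for all }m\in[-1,1]^T.\tag{6}$$

**Proof:** Suppose not. Let $T_n$ consist of $A$ and the multiples of $1/n$ in $(-1,1)$. Apply the minimax theorem to the weightings of total mass at most $n$. It gives a random $m\in[-1,1]^{T_n}$ for which, under every such weighting, the left side of (6) is at least the right side in expectation. Taking $q=0$, and then putting mass $n$ on one pair, we get
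$$\mathbb EF(m|_A)\le0,\qquad \mathbb E\,\Gamma_{b,b'}\bigl(m(b),m(b')\bigr)\ge s-\|F\|_\infty/n$$
for every admissible pair of $T_n^2$.

Let $f_n(b,\cdot)$ be the nondecreasing threshold function whose mean is the value of $m$ at the point of $T_n$ nearest to $b$. Equip the points $(b,z)$ with the measure in which $b$ follows $\tau$ and $z$ is centered normal with variance $1-b^2$. The $[-1,1]$-valued functions form a compact metrizable set in the weak $L^2$ topology. So a subsequence of $(f_n)$ converges in law to a random function $f$, of which we take a jointly measurable version.

Let $\phi\ge0$ be continuous, with compact support among the admissible pairs. The functional $f\mapsto\iint\phi\operatorname{cut}_f\,d\tau\,d\tau$ is weakly continuous. Indeed, the correlations are bounded away from $\pm1$ on the support of $\phi$, so its quadratic part has a square-integrable kernel. On this support we also have $\mathbb E\operatorname{cut}_{f_n}\ge s-o(1)$ uniformly, by continuity of $\Gamma$. Hence $f$ satisfies Property 1.

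For $b\in A$, the mean $m_f(b)$ of $f(b,\cdot)$ is weakly continuous, because $b$ is an atom of $\tau$. So $\mathbb EF(m_f)\le0$. By Theorem 2, $m_f=H_\lambda|_A$ with $|\lambda|$ distributed as $|N|$. Since $F$ is even, $\mathbb EF(m_f)=\mathbb EF(H_N|_A)>0$, a contradiction. $\square$

## 5 Inapproximability with any number of solutions

We now show that it is hard to tell whether a graph has an almost balanced cut of weight close to $c$, or whether every cut of weight close to $s$ or more is extremely unbalanced.

The reduction uses long codes as in [13], with several biases as in [2]. We add one complete bipartite graph that spans the whole instance. Together with the gadget of Corollary 1, it makes a cut pay for the variance of its biases across the instance.

**Theorem 3** *For every rational $\delta\in(0,1/2)$ there is an $\varepsilon\in(0,0.01)$ with the following property. Given a graph with edge weights $w_1$ of total $1$, and a probability distribution $p$ on its vertices with all $p(v)\le\delta$, it is NP-hard to distinguish between the following cases:*

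*(i) some cut $S$ has $w_1(S)\ge c-\varepsilon/10$ and $p(S)=(1+\delta)/2$;*

*(ii) every cut $S$ with $w_1(S)\ge s-\varepsilon$ has $\min\{p(S),1-p(S)\}\le\delta$.*

**Proof:** *The gadget.* Let $a=\sqrt r$ and $A=\{a,-a,\delta\}$. For $m\in[-1,1]^A$, write $t=(m(a)-m(-a))/2$. Let $g$ be the odd increasing homeomorphism of $[-1,1]$ defined by $g(H_\lambda(a))=H_\lambda(\delta)$ for all $\lambda$.

Choose $\kappa\in(0,1/3)$ with $g(1-3\kappa)\ge1-\delta/2$. Put
$$\chi(t)=\max\{0,|t|-1+\kappa\},\qquad K=2/\mathbb E\,\chi(H_N(a)).$$
The number $K$ is finite because $N$ is unbounded. Choose $\zeta>0$ such that
$$2\zeta K/\kappa^2<\min\{1/(2K),\ \delta/2\},\tag{7}$$
and define
$$F(m)=s-\frac{1+t^2}{2}-|m(\delta)-g(t)|+\zeta\bigl(K\chi(t)-1\bigr).$$

This function is continuous and even. For $m=H_N|_A$ we have $t=H_N(a)$ and $m(\delta)=g(t)$. Moreover $\mathbb Et^2$ is the correlation of the signs of two standard normal variables of correlation $a^2=r$, which is $2s-1$. Hence $\mathbb EF(H_N|_A)=\zeta>0$.

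Let $T$ and $q$ be given by Corollary 1. Put $M=\sum q(b,b')$ and $\varepsilon'=\zeta/(6(M+1))$. Choose $D$ and $\iota$ so that Fact 2 holds with error $\varepsilon'$ for all admissible pairs of $T^2$.

*The reduction.* Start from a unique game of Fact 3 with $\eta\le\varepsilon'\iota^2/(100D|T|)$. Vertices of $U$ and of $V$ are always sampled in proportion to their degrees.

The new vertex set is $V\times T\times\{-1,1\}^L$. For $b\in T$, let $p_b$ be the law of $(v,b,x)$, where $v$ is random and the coordinates of $x$ are independent with mean $b$. We set $p=p_\delta$. The weight $w_1$ of an edge is its probability in the following experiment.

- With probability $q(b,b')/(M+1)$, for each admissible pair $(b,b')$: pick $u\in U$, two independent uniform neighbors $v,v'$ of $u$, and $(x,x')\sim P_{b,b'}^{\otimes L}$. Join $(v,b,x\circ\psi_{uv})$ to $(v',b',x'\circ\psi_{uv'})$.
- With probability $1/(M+1)$: join two independent samples from $p_a$ and $p_{-a}$.

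*Completeness.* Take a labeling of value at least $1-\eta$. Let $S$ contain the vertices $(v,b,x)$ for which $x$ equals $1$ at the label of $v$. An edge of the first kind is cut with probability at least $c-2\eta$. An edge of the second kind is cut with probability $(1+a^2)/2=c$. Also $p(S)=(1+\delta)/2$.

*Soundness.* Suppose that the game has value at most $\eta$. Describe a cut $S$ by sign functions $f_{v,b}$ on $\{-1,1\}^L$. For $u\in U$, let $f_{u,b}(x)$ be the average of $f_{v,b}(x\circ\psi_{uv})$ over the neighbors $v$ of $u$. Let $m_u(b)$ be its mean under the product measure of bias $b$. Then $\mathbb E_um_u(b)=2p_b(S)-1$.

Call $u$ *exceptional* if some $f_{u,b}$ has a coordinate of degree-$D$ influence above $\iota$, and label $u$ by such a coordinate. By convexity, for at least a fraction $\iota/2$ of its neighbors $v$, the matching coordinate has degree-$D$ influence at least $\iota/2$ in $f_{v,b}$. Over all biases, each $v$ has at most $2D|T|/\iota$ coordinates of this kind. Label $v$ by one of them at random, if there is any. This gives
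$$\eta\ge\Pr[u\text{ is exceptional}]\cdot\frac{\iota^2}{4D|T|},$$
so $u$ is exceptional with probability at most $\varepsilon'$.

By Fact 2, an edge of the first kind with biases $(b,b')$ is therefore cut with probability at most $\mathbb E_u\Gamma_{b,b'}(m_u(b),m_u(b'))+2\varepsilon'$. Put $t_u=(m_u(a)-m_u(-a))/2$. An edge of the second kind is cut with probability
$$\frac{1-\mathbb Em_u(a)\,\mathbb Em_u(-a)}2\le\frac{1+(\mathbb Et_u)^2}{2}.$$
Using (6) and then the definition of $F$, we obtain
$$\begin{aligned}(M+1)\bigl(w_1(S)-s-2\varepsilon'\bigr)&\le\mathbb EF(m_u|_A)+\frac{1+(\mathbb Et_u)^2}2-s\\&=-\tfrac12\operatorname{Var}t_u-\mathbb E|m_u(\delta)-g(t_u)|+\zeta\bigl(K\,\mathbb E\chi(t_u)-1\bigr).\end{aligned}$$
Now suppose that $w_1(S)\ge s-\varepsilon'$. The left side is then at least $-\zeta/2$, so
$$\tfrac12\operatorname{Var}t_u+\mathbb E|m_u(\delta)-g(t_u)|+\tfrac12\zeta\le\zeta K\,\mathbb E\chi(t_u)\le\zeta K .\tag{8}$$

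By (8), we have $|t_u|>1-\kappa$ with probability at least $1/(2K)$. By (8), Chebyshev's inequality and (7), we have $|t_u-\mathbb Et_u|>\kappa$ with probability less than $\min\{1/(2K),\delta/2\}$. Some $u$ lies in the first event and outside the second, so $|\mathbb Et_u|\ge1-2\kappa$.

After exchanging the two sides if necessary, $\mathbb Et_u\ge1-2\kappa$. Then $t_u\ge1-3\kappa$ with probability at least $1-\delta/2$, and so $\mathbb Eg(t_u)\ge1-3\delta/2$. Using (8) once more,
$$2p(S)-1=\mathbb Em_u(\delta)\ge1-3\delta/2-\zeta K\ge1-2\delta .$$
Thus one side has mass at most $\delta$.

*Normalization.* Every unique game has value at least $1/L$, so decreasing $\eta$ makes $L$ as large as we wish. For large $L$, every vertex has $p$-mass at most $((1+\delta)/2)^L\le\delta$, and the loops have total weight at most $(1-c)^L$. Delete the loops, and replace the other weights by nearby rational weights of total $1$. This changes every cut value by at most $\varepsilon'/100$. The theorem follows with $\varepsilon=\varepsilon'/2$. $\square$

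The soundness argument uses only that the functions $f_{v,b}$ take values in $[-1,1]$. Hence (ii) also holds for *fractional cuts*, in which the vertices choose their sides independently at random and $w_1(S)$ and $p(S)$ denote expectations.

### 5.1 Biobjective Max Cut

**Corollary 2** *For every $\rho\in(0,1]$ there is an $\varepsilon>0$ such that, unless P = NP, Biobjective* MAX CUT *admits no polynomial time $(\alpha-\varepsilon,\rho)$-approximate Pareto set, with any number of solutions.*

**Proof:** Apply Theorem 3 with a rational $\delta\le\rho/5$. Put $w_2(uv)=2p(u)p(v)$ for all distinct vertices $u,v$, so that $w_2(S)=2p(S)(1-p(S))$. In case (i), an $(\alpha-\varepsilon,\rho)$-approximate Pareto set contains a cut $S$ with
$$w_1(S)\ge(\alpha-\varepsilon)(c-\varepsilon/10)\ge s-\varepsilon,\qquad w_2(S)\ge\rho(1-\delta^2)/2>2\delta .$$
In case (ii) no such cut exists. Inspecting the returned cuts distinguishes the two cases. $\square$

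Together with Theorem 1, this shows that, unless P = NP, the best second ratio compatible with a first ratio $\alpha-\varepsilon$ is positive and tends to zero with $\varepsilon$.

We next settle the case of two graphs left open in [5].

**Corollary 3** *There is an absolute constant $\varepsilon_0>0$ such that, given two edge weightings of total weight $1$ each, it is NP-hard to approximate $\max_S\min\{w_1(S),w_2(S)\}$ within $\alpha-\varepsilon_0$.*

**Proof:** Take $\delta=0.01$ and define $w_2$ as above. Its total weight lies in $[0.99,1]$. Multiply it by $0.3$, and put the missing weight, which lies in $[0.7,0.703]$, on an edge between two new vertices.

In case (i), some cut has $w_1\ge c-\varepsilon/10$ and $w_2>0.849>c$. In case (ii), every cut has $w_1<s-\varepsilon$ or $w_2<0.71<s-\varepsilon$. So we may take $\varepsilon_0=\varepsilon$. $\square$

### 5.2 Max Bisection with a relaxed balance constraint

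The second objective can also be turned into a constraint.

**Corollary 4** *For every $\beta\in(0,1/2]$ there is an $\varepsilon>0$ such that the following task is NP-hard. Given an edge-weighted graph on an even number $n$ of vertices, find a cut with at least $\beta n$ vertices on each side whose weight is at least $\alpha-\varepsilon$ times that of a maximum bisection.*

**Proof:** Apply Theorem 3 with a rational $\delta\le\beta/5$. Let the instance have $n_0\ge3$ vertices, and put $n_1=\lceil n_0/\delta\rceil$. Replace each vertex $v$ by $\lfloor n_1p(v)\rfloor+1$ copies, and spread the weight of each edge evenly over the pairs of copies of its ends. Add between $2\delta n_1$ and $2\delta n_1+2$ isolated vertices, so that the total number $n\ge n_1$ is even.

In case (i), the numbers of copies on the two sides of $S$ differ by at most $\delta n_1+n_0\le2\delta n_1$. The isolated vertices complete $S$ to a bisection of weight at least $c-\varepsilon/10$. The requested cut therefore has weight at least $s-\varepsilon$.

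In case (ii), a cut of the new graph defines a fractional cut of the old graph with the same weight. If this weight is at least $s-\varepsilon$, one side has at most $\delta n_1+n_0+2\delta n_1+2<\beta n$ vertices. $\square$

## 6 Conclusion

For Biobjective MAX CUT, a bounded number of solutions can represent the Pareto set with any fixed accuracy [4]. We have shown that, unless P = NP, no polynomial time algorithm keeps the single-objective threshold on one objective together with a constant ratio on the other, whatever the number of solutions. Any fixed loss on the first objective restores a constant ratio on the second, with a bounded number of solutions.

Our hardness proof uses compactness and gives no rate. It would be interesting to know whether the best second ratio is bounded by a power of $\varepsilon$. The best common ratio for two objectives also remains unknown; it lies between about $0.8780$ and $\alpha-\varepsilon_0$. Finally, our reduction exploits the fact that optimal rounding for MAX CUT needs a random parameter shared by all vertices. One may ask whether the same loss occurs for every constraint satisfaction problem with this feature.
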